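# The Bisection Bandwidth of BCube: Switch Threshold and Two-Term Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-dimensional BCube ($d\ge2$) joins $n=k^d$ servers through $k$-port switches of capacity $s$, using duplex links of capacity $T$. For general $d$, its bisection bandwidth was known only up to a factor of about two, and only for very slow or very fast switches. We ask how fast the switches must be before they stop being the bottleneck, and what the smallest cut is from then on. For all parameters, we show that the bisection bandwidth is $(1+O(1/k))\min\{sk^{d-1},\gamma_dTn\}$, where $\gamma_d=d(2^{1/d}-1)$ decreases to $\ln2$. We obtain its exact value when $k$ is even and $s\le\gamma_dkT$, and when $k$ is odd and $s\le(k+1)T/2$. Our main result gives the second term for non-blocking switches, fixed $d$ and $k\to\infty$. This term is $k^{d-1}$ times an explicit function of the fractional part of $dk2^{-1/d}$, and comes from a competition among three ways of completing a box.

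## 1 Introduction

Data center topologies are routinely compared by their bisection bandwidth, the least capacity of a cut with half of the servers on each side. In BCube [10] the servers are the points of $\{1,\dots,k\}^d$, and the $k$ servers of each axis-parallel line share a switch. The obvious bisection halves one coordinate. For even $k$ and fast switches it cuts $n/2$ links, which suggests that BCube has the full bisection bandwidth $Tn$. It also suggests that faster switches keep helping until they become non-blocking, at $s=kT$.

We show that both suggestions are wrong for large $k$. Faster switches essentially stop helping at between $69\%$ and $83\%$ of the non-blocking capacity, depending on $d$, because it then becomes cheaper to cut out a cube of side $k2^{-1/d}$. That side is never an integer, so we also ask how the cube should be rounded.

### 1.1 Related work

Arjona Aroca and Fernández Anta [2] studied BCube in two models. In Model A the switches are non-blocking, $s\ge2T\lfloor k/2\rfloor$. For even $k$ they placed its bisection width between $k^{d+1}/(4(k-1))$ and $k^d/2$, with similar bounds for odd $k$. In Model B, where $s\le2T$, their bounds also differ by a factor of about two. They left the exact values open and did not treat intermediate capacities.

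Bornstein et al. [7] showed that the $N$-input butterfly has bisection width $2(\sqrt2-1)N+o(N)$. Their proof uses the mesh of stars, which is the two-dimensional BCube, and gives the leading term of Model A for $d=2$. Erickson, Navaridas and Stewart [9] relate bisections of dual-port server networks to edge isoperimetry. The cut function used here is a cardinality-based hypergraph cut in the sense of Veldt, Benson and Kleinberg [14].

Our treatment of the leading term adapts known ideas. Compression and induction over slices were used for grids by Bollobás and Leader [6], and Tillich [13] developed analytic inequalities for general product graphs. The condition $I(xy)\le xI(y)+yI(x)$ on a concave profile comes from Bobkov's work on uniform enlargement [4,5]; see also [3]. In [5], cubes appear as asymptotically extremal sets for products of exponential measures, and the constant $\ln2$ is implicit there. The entropy bound of Diskin and Samotij [8] is sharp for many products, but for a product of stars it gives at most $(n/2)\log_k2$ at half volume.

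These continuous comparisons do not detect the second term. For the ordinary edge boundary in $\mathbb Z^d$, the optimal rounding of a cube places a smaller near-cube on one face [1]. In BCube this is only one of three competing shapes.

### 1.2 Contributions

Write $\rho=s/(kT)$ and $\gamma_d=d(2^{1/d}-1)$, so that $\ln2<\gamma_d\le2\sqrt2-2$. Theorem 1 determines the bisection bandwidth for all $k,d\ge2$ and $s,T>0$ up to a factor $1+O(1/k)$, with an absolute implied constant. Theorem 2 gives exact values in ranges that contain all of Model B.

Theorem 3 is the main result. Let $\beta=2^{1/d}$, $m=d-1$ and $h_m(x)=m(x^{1-1/m}-x)$. Let $\Phi$ be the function of period $1$ given on $[0,1]$ by
$$
\Phi(\theta)=\min\bigl\{(2-\beta)\,h_m(1-\theta),\ \ \beta h_m(\theta),\ \ 2\theta+\beta h_m(1+\theta)\bigr\}.\tag{1}
$$
For fixed $d\ge2$ and $k\to\infty$, the bisection width in Model A is
$$
\frac{\gamma_d}{2}\,k^d+\Phi\!\left(\frac{dk}{\beta}\right)\left(\frac k\beta\right)^{d-1}+o(k^{d-1}).\tag{2}
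$$

**Table 1.** Bisection bandwidth of BCube, $d\ge2$.

| Range | Bisection bandwidth |
|---|---|
| All parameters | $(1+O(1/k))\,Tn\min\{\rho,\gamma_d\}$ |
| $k$ even, $s\le\gamma_dkT$ | $sk^{d-1}$ |
| $k$ odd, $s\le(k+1)T/2$ | $s(k^d-1)/(k-1)$ |
| Model A, $d$ fixed, $k\to\infty$ | $2T$ times (2) |

Section 2 fixes the notation. Section 3 treats arbitrary switches, and Section 4 obtains the second term. Section 5 lists what remains open.

## 2 Definitions

### 2.1 BCube and its cuts

Let $k,d\ge2$, $[k]=\{1,\dots,k\}$ and $n=k^d$. A *line* in direction $i$ is obtained by fixing all coordinates of $[k]^d$ except the $i$th. A *slice* in direction $i$ is obtained by fixing only the $i$th. A *box* is a set $\prod_i[a_i]$. A *down-set* is a set closed under decreasing coordinates. A *bisection* is a set of size $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$.

To separate $j$ servers of a line from the other $k-j$, we cut either the links of the smaller group or the switch itself. Put $\varphi(j)=\min\{j,k-j\}$ and $\sigma=s/(2T)$, and define
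$$
c_\sigma(S)=\sum_{\text{lines }\ell}\min\{\varphi(|S\cap\ell|),\sigma\},\qquad c(S)=\sum_{\text{lines }\ell}\varphi(|S\cap\ell|).
$$

**Definition 1.** The *bisection bandwidth* is $BBW=2T\min_Sc_\sigma(S)$ and the *bisection width* is $BW=\min_Sc(S)$, where $S$ ranges over all bisections.

This agrees with both models of [2] in their ranges. In Model A, $BBW=2T\cdot BW$. We also use $c$ for subsets of $[k]^{d-1}$. Adding or removing a point changes $c$ by at most $d$.

**Observation 1.** In an $r$-dimensional box with sides at most $k$, an initial segment of the lexicographic order splits at most $(k^r-1)/(k-1)$ lines of the box.

Indeed, a split line in direction $i$ shares its first $i-1$ coordinates with the last point of the segment, so there are at most $k^{r-i}$ such lines.

### 2.2 The cost of a cube

For $r\ge1$ and $x\ge0$, let $h_r(x)=r(x^{1-1/r}-x)$, with $h_1(x)=1-x$. These functions are concave. A cube of density $x$ in $[k]^r$ with side at least $k/2$ costs $k^rh_r(x)$. Note that $h_d(1/2)=\gamma_d/2$.

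**Lemma 1.** The following hold for $x,y\in(0,1]$.

- (a) $x(1-x)\le h_{r+1}(x)\le h_r(x)\le1-x$.
- (b) $h_r(x)\le h_r(1-x)$ if $x\ge1/2$.
- (c) $h_r(1-x)/x$ is concave in $x$.
- (d) $yh_r(x)+xh_1(y)\ge h_{r+1}(xy)$, with equality only if $x=y^r$.

*Proof.* The function $h_r(x)/x=r(x^{-1/r}-1)$ decreases with $r$ towards $\ln(1/x)\ge1-x$, which gives (a). It is convex in $x$ and vanishes at $1$, so $h_r(x)/(x(1-x))$ is nonincreasing, which gives (b). Part (c) is trivial for $r=1$, and otherwise follows from
$$
\frac{h_r(1-x)}x=r-(r-1)\int_0^1(1-xt)^{-1/r}\,dt.
$$
After division by $xy$, part (d) is the inequality of arithmetic and geometric means for $1/y$ and $r$ copies of $x^{-1/r}$. ∎

## 3 Bounds on the bisection bandwidth

### 3.1 Lower bound

We start with an isoperimetric inequality. Its asymmetric case will be needed in Section 4.

**Lemma 2.** Suppose that either $p,q>0$ and $\tau=\infty$, or $p=q=1$ and $\tau\ge1/4$. Put
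$$
J_r(x)=\min\{p\,h_r(1-x),\ q\,h_r(x),\ \tau\}.
$$
If $S$ has density $\mu$ in a product of $r$ finite sets, then
$$
\sum_{i=1}^r\mathbb E_i\,J_1\!\left(\frac{|S\cap\ell|}{|\ell|}\right)\ge J_r(\mu),
$$
where $\mathbb E_i$ averages over the lines $\ell$ in direction $i$.

*Proof.* Each $J_r$ is concave, nonnegative, and zero at $0$ and $1$. We use induction on $r$. The case $r=1$ is trivial, and we may assume $0<\mu<1$.

Order the $K$ slices in direction $r$ so that their densities satisfy $\nu_1\ge\dots\ge\nu_K$. The increments $\Delta_j=J_1(j/K)-J_1((j-1)/K)$ are nonincreasing, so $J_1(|X|/K)\ge\sum_{j\in X}\Delta_j$ for every $X\subseteq[K]$. Apply this to the lines in direction $r$, and apply the induction hypothesis to the slices. The left side of the lemma is then at least
$$
\frac1K\sum_jJ_{r-1}(\nu_j)+\sum_j\Delta_j\nu_j.
$$
This expression is concave on the polytope of nonincreasing vectors in $[0,1]^K$ with mean $\mu$. The polytope is a hyperplane section of a simplex, and its vertices have the form $(1,\dots,1,x,\dots,x,0,\dots,0)$. If the first two blocks have proportions $u$ and $y$, the value is
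$$
yJ_{r-1}(x)+(1-x)J_1(u)+xJ_1(u+y),\qquad u+xy=\mu.
$$
Fix $x$ and allow real $u,y\ge0$ with $u+y\le1$. By concavity again, it suffices to consider $y=0$, $u=0$ and $u+y=1$. The first case gives $J_1(\mu)\ge J_r(\mu)$. The third becomes the second on taking complements and exchanging $p$ and $q$. It remains to prove
$$
yJ_{r-1}(x)+xJ_1(y)\ge J_r(\mu)\qquad\text{when }xy=\mu.\tag{3}
$$
We distinguish which terms attain the two minima on the left.

1. If $J_1(y)=py$, the left side is at least $p\mu\ge J_r(\mu)$. From now on, $xJ_1(y)$ is $q(x-\mu)$ or $\tau x$.
2. Suppose $J_{r-1}(x)=ph_{r-1}(1-x)$. The left side is $p\mu h_{r-1}(1-x)/x$ plus one of these two affine functions of $x$. By Lemma 1(c), this sum is concave on $[\mu,1]$. It is at least $ph_{r-1}(1-\mu)$ at $x=\mu$, and at least $q(1-\mu)$ or $\tau$ at $x=1$. All these values are at least $J_r(\mu)$.
3. If both minima are attained by their second terms, use Lemma 1(d).
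4. Suppose one is attained by its second term, at $z\in\{x,y\}$, and the other equals $\tau$. Then $p=q=1$. By Lemma 1(a), the left side is at least $\mu(1-z)+\tau z\ge\min\{\mu,\tau\}\ge J_r(\mu)$.
5. If both equal $\tau$, the left side is at least $2\tau\sqrt\mu$. This is at least $\tau$ when $\mu\ge1/4$, and at least $\mu$ otherwise. ∎

**Lemma 3.** $BBW\ge2T\lfloor n/2\rfloor\min\{\rho,\gamma_d\}$.

*Proof.* Let $|S|=\mu n=\lfloor n/2\rfloor$. If $\rho\ge1/2$, apply Lemma 2 with $p=q=1$ and $\tau=\sigma/k=\rho/2$. By concavity,
$$
c_\sigma(S)\ge nJ_d(\mu)\ge2\mu nJ_d(1/2)=|S|\min\{\rho,\gamma_d\}.
$$
If $\rho<1/2$, then $c_\sigma(S)\ge2\rho\,c_{k/4}(S)\ge\rho|S|$. ∎

### 3.2 Upper bound

**Lemma 4.** $BW\le\gamma_dn/2+\frac{13}4k^{d-1}$.

*Proof.* Let $\beta=2^{1/d}$, $b=\lfloor k/\beta\rfloor$ and $y=k/(b+1)$. Then $k/2\le b<k$, and $\beta=y(1+1/b)^f$ for some $f\in(0,1)$.

Take a box with $\lceil fd\rceil$ sides equal to $b$ and the others equal to $b+1$, and call its sides $a_i$. It has at most $n/2$ points, and lengthening one side from $b$ to $b+1$ gives more than $n/2$. Complete it to a set $S$ of size $\lfloor n/2\rfloor$ with a lexicographic initial segment of that extra layer.

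A line in direction $i$ with $j\ge a_i$ points of $S$ costs at most $j(k/a_i-1)$. By Observation 1, at most $(k^{d-1}-1)/(k-1)$ other lines meet $S$, and each costs at most $k/2$. Hence
$$
c(S)\le\frac n2\sum_i\Bigl(\frac k{a_i}-1\Bigr)+k^{d-1}.
$$
Since $\beta-y\ge yf\ln(1+1/b)\ge yf/(b+1)$, we have
$$
\sum_i\Bigl(\frac k{a_i}-1\Bigr)\le d(y-1)+\frac{(fd+1)y}b\le\gamma_d+\frac{\gamma_d+\beta}b.
$$
Finally, $\gamma_d+\beta<9/4$ and $b\ge k/2$. ∎

Observation 1 also gives
$$
BBW\le s\,\frac{k^d-1}{k-1}\le\Bigl(1+\frac2k\Bigr)\rho Tn.\tag{4}
$$
Together with Lemmas 3 and 4 and the inequality $BBW\le2T\cdot BW$, this proves our first theorem.

**Theorem 1.** For all $k,d\ge2$ and $s,T>0$,
$$
2T\lfloor n/2\rfloor\min\{\rho,\gamma_d\}\le BBW\le\Bigl(1+\frac{10}k\Bigr)Tn\min\{\rho,\gamma_d\}.
$$

The effect is visible at practical sizes. For $k=8$ and $d=4$, the bounds of [2] give $1171\le BW\le2048$, while Theorem 1 gives $BW\ge1550$. The $7\times7\times7\times6$ box has $2058$ points and cost $1568$, so deleting ten points gives $BW\le1608$.

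### 3.3 Exact values for slower switches

**Theorem 2.** Let $d\ge2$. If $k$ is even and $s\le\gamma_dkT$, then $BBW=sk^{d-1}$. If $k$ is odd, then $BBW=s(k^d-1)/(k-1)$ if and only if $s\le(k+1)T/2$.

*Proof.* For even $k$, halving one coordinate meets the bound of Lemma 3.

Let $k$ be odd and $\sigma\le(k+1)/4$. Since $j(k-j)$ is at most both $(k^2-1)/4$ and $(k-1)\varphi(j)$,
$$
\min\{\varphi(j),\sigma\}\ge\frac{4\sigma}{k^2-1}\,j(k-j).
$$
The sum of $j(k-j)$ over all lines is the edge boundary of $S$ in the Hamming graph $K_k^d$. Nakano [12] proved that, for odd $k$, this graph has bisection width $(k+1)(k^d-1)/4$. Thus the first bound in (4) is tight.

Now let $\sigma>(k+1)/4$. Consider the plane whose first $d-2$ coordinates equal $(k+1)/2$. Outside it, put a point in $S$ if its first coordinate different from $(k+1)/2$ is smaller than that value. Inside it, take one full row and $(k-1)/2$ full columns, which have $(k^2+1)/2$ points in all. Then $S$ is a bisection, and it splits at most $k^{d-i}$ lines in each direction $i\le d-2$. The last two directions cost at most $(k-1)\sigma+(k+1)/2<(k+1)\sigma$. Hence the first bound in (4) is strict. ∎

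## 4 The second term for non-blocking switches

In this section $d\ge2$ is fixed, $k\to\infty$, and implied constants may depend on $d$. We use
$$
m=d-1,\quad\beta=2^{1/d},\quad\alpha=2-\beta,\quad a=k/\beta,\quad A=a^m,
$$
$$
\lambda=m(\beta-1)-1<0,\qquad v=\beta^m-1=\alpha/\beta<1.
$$
Thus $a^d=n/2$, and $A$ is the size of one layer of the ideal cube. Define the *excess* of a set $X$ by
$$
e(X)=c(X)-\lambda|X|-\beta a^d.
$$
Since $\lambda+\beta=\gamma_d$, every bisection satisfies $e(S)=c(S)-\gamma_dn/2+O(1)$.

### 4.1 The correction function and the excess of a box

**Lemma 5.** On $[v,1]$, the third term of (1) is at least the first. The function $\Phi$ vanishes on the integers and is positive elsewhere. It is Lipschitz and subadditive on $\mathbb R$, and satisfies $\Phi(x)\le\alpha x$ and $\Phi(-x)\le\beta x$ for $x\ge0$.

*Proof.* Put $R(x)=-x-h_m(1+x)$. The first term of (1) is $\alpha\theta-\alpha R(-\theta)$, and the third is $\alpha\theta-\beta R(\theta)$. For $d=2$ we have $R=0$. For $d\ge3$ we need $R(-\theta)/R(\theta)\ge1/v$ on $[v,1]$. Taylor's formula gives
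$$
R(\pm\theta)=\Bigl(1-\frac1m\Bigr)\theta^2\int_0^1(1-t)(1\pm\theta t)^{-1-1/m}\,dt,
$$
so the ratio increases with $\theta$ and decreases with $m$.

For $d=3$ we have $R(x)=(\sqrt{1+x}-1)^2$, and the ratio at $v$ exceeds $1.89$, whereas $1/v<1.71$. For $d\ge4$ we have $v>2/3$. Taking $\theta=2/3$ and $m\to\infty$ bounds the ratio below by
$$
\frac{2-\ln3}{5\ln(5/3)-2}>1.6>\frac1v.
$$

The third term is concave, zero at $0$, and now known to be positive on $[v,1)$. It is therefore positive on $(0,1)$, as are the other two. So $\Phi$ is concave on $[0,1]$, positive inside, and zero at both ends. By Lemma 1(a), $\Phi(\theta)\le\min\{\alpha\theta,\beta(1-\theta)\}$. This gives the two linear bounds and, with concavity, the Lipschitz property.

For $x,y\in[0,1]$ with $x+y\le1$, concavity gives $\Phi(x+y)\le\Phi(x)+\Phi(y)$. If $x+y>1$, apply the same argument to $\Phi(1-\cdot)$ at $1-x$ and $1-y$. ∎

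**Lemma 6.** Let $Q$ be a box with sides $a_i=a\exp(u_i)$, where $u_i=o(1)$. Put $U=\sum_iu_i$ and $\|u\|^2=\sum_iu_i^2$. Then
$$
e(Q)=\tfrac12\beta a^d\bigl(\|u\|^2-U^2\bigr)+O(n\|u\|^3).
$$

*Proof.* The sides exceed $k/2$, so $c(Q)=|Q|\sum_i(k/a_i-1)$. Therefore
$$
c(Q)-\lambda|Q|=\beta a^d\exp(U)\Bigl(\sum_i\exp(-u_i)-m\Bigr).
$$
Expanding to second order gives the claim. ∎

### 4.2 Lower bound

We first show that some minimum bisection is close to a cube. We then bound the cost of its deviations from a nearby box.

**Lemma 7.** Every infinite sequence of values of $k$ has a subsequence along which there are down-set bisections $S$, with $c(S)=BW$, that have the following property. Let $a_i$ be the number of slices in direction $i$ with at least $A/2$ points of $S$, and let $Q=\prod_i[a_i]$. Then $a_i=a+o(k)$ and $|S\triangle Q|=o(n)$.

*Proof.* Concavity of $\varphi$ gives $c(X\cup Y)+c(X\cap Y)\le c(X)+c(Y)$. Replace two parallel sections of $S$ by their union and intersection, with the union at the smaller coordinate. This does not increase the cost inside the slices, and it preserves the count on every transverse line. Hence a minimum bisection with least coordinate sum is a down-set.

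Fix a direction. Let $\nu_1\ge\dots\ge\nu_k$ be the slice densities, and put $z=\nu_{\lceil k/2\rceil}$. The lines in that direction cost
$$
k^m\sum_j\bigl(\varphi(j)-\varphi(j-1)\bigr)\nu_j=k^m\sum_j|\nu_j-z|.
$$
By Lemma 2, slice $j$ costs at least $k^mJ(\nu_j)$, where $J(x)=\min\{h_m(x),h_m(1-x)\}$. The function $J$ is concave, symmetric about $1/2$, and $1$-Lipschitz.

Pass to a subsequence along which $z$ and the empirical distribution of the $\nu_j$ converge. Keep the name $z$ for the first limit, and let $X$ have the limiting distribution. By Lemma 4,
$$
\mathbb EX=\tfrac12,\qquad\mathbb E\,g(X)\le h_d(\tfrac12),\qquad\text{where }g(x)=J(x)+|x-z|.
$$

Suppose $z\ge1/2$, and let $L(x)=z+(J(z)/z-1)x$. On $[0,z]$ we have $g\ge L$ by concavity. On $[z,1]$ we have $g\ge J(z)\ge L$, because $J$ is $1$-Lipschitz and $L$ is nonincreasing. With $y=1/(2z)$, Lemma 1(b,d) gives
$$
\mathbb E\,g(X)\ge L(\tfrac12)=yh_m(z)+zh_1(y)\ge h_d(\tfrac12).
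$$
Equality must hold throughout, so $z=y^m$, that is, $z=\beta^{-m}>1/2$.

For this $z$, the function $g-L$ vanishes only at $0$ and $z$. Indeed, it is concave on $[0,z]$ and positive at $1/2$, and $L$ is strictly decreasing. Thus $X$ equals $\beta^{-m}$ with probability $1/\beta$, and is zero otherwise. If instead $z<1/2$, the same conclusion holds for $1-X$.

Do this in every direction. In a direction of the first kind, the last $k-a+O(1)$ slices contain $o(n)$ points of $S$. In a direction of the second kind, the first $k-a+O(1)$ slices contain $o(n)$ points outside $S$. Two such slabs in different directions share $\Theta(n)$ points, so all directions are of the same kind.

Replacing $S$ by its reflected complement if necessary, we may assume that they are of the first kind. Then $a_i=a+o(k)$ and $|S\setminus Q|=o(n)$. Since $|Q|=n/2+o(n)$, the claim follows. ∎

The next lemma uses the Loomis–Whitney inequality [11]: for finite $X\subset\mathbb Z^m$ with $m\ge2$, the product of the sizes of its $m$ projections onto coordinate hyperplanes is at least $|X|^{m-1}$.

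**Lemma 8.** Let $S,Q$ be as in Lemma 7, and put $D=S\triangle Q$. There is $\kappa=\kappa(d)>0$ such that, for large $k$,
$$
e(S)-e(Q)\ge\kappa|D|,\tag{5}
$$
$$
e(S)-e(Q)\ge A\,\Phi\!\left(\frac{|S|-|Q|}A\right)-o(|D|).\tag{6}
$$

*Proof.* Choose $\delta\to0$ with $\delta\ge1/k$, $|D|\le\delta n$ and $|a_i-a|\le\delta k$ for all $i$. Put $\eta=\delta^{1/3}$ and $\varepsilon=\eta^{1/d}$. Write $D^+=S\setminus Q$ and $D^-=Q\setminus S$.

*Step 1: charges.* For $x\in D$, let $\ell$ be its line in direction $i$, and set
$$
w_i(x)=\frac{\varphi(|S\cap\ell|)-\varphi(|Q\cap\ell|)}{|D\cap\ell|}\in[-1,1].
$$
Give $x\in D^\pm$ the charge $w(x)=\sum_iw_i(x)\mp\lambda$. The charges sum to $e(S)-e(Q)$.

Both $S$ and $Q$ are down-sets, so no line meets both $D^+$ and $D^-$. With $t=|D\cap\ell|$, we therefore have the following rules.

- If $x\in D^+$ and $\ell$ meets $Q$, then $w_i(x)=-1$. At most one line through $x$ meets $Q$.
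- If $x\in D^+$ and $\ell$ misses $Q$, then $w_i(x)=\min\{1,k/t-1\}\ge0$.
- If $x\in D^-$, then $w_i(x)\ge1-k/a_i$ by concavity of $\varphi$. Moreover, $w_i(x)=1$ when $t\le a_i-k/2$.

*Step 2: heavy slices.* Call a slice $H$ *heavy* if $|D\cap H|=\theta A$ with $\theta\ge\eta$. Let such a slice be given by $x_i=j$. Let $S_j,Q_j\subseteq[k]^m$ be the corresponding sections, and put $F=\prod_{l\ne i}[a_l]$.

The terms $w_l$ with $l\ne i$ sum over $D\cap H$ to exactly $c(S_j)-c(Q_j)$. Only $O(\delta A)$ lines in direction $i$ have more than $a_i-k/2$ points of $D$. Apart from $O(\delta A)$ points, therefore, $w_i=-1$ at points of $D^+$ lying over $F$, and $w_i=1$ at all other points of $D\cap H$. Since the sections are nested and $|D|\le\delta n$,
$$
|S_j\setminus F|=O(\delta A)\ \text{ if }j>a_i/2,\qquad|F\setminus S_j|=O(\delta A)\ \text{ if }j\le a_i/2.\tag{7}
$$

We need a bound for subsets of $F$. For $0\le t\le a_l$,
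$$
\varphi(t)=(\beta-1)t+\min\{\alpha t,\ \beta(a_l-t)\}+O(\delta k).\tag{8}
$$
Apply Lemma 2 inside $F$ with $p=\alpha$, $q=\beta$ and $\tau=\infty$. The resulting function $J_m$ is the minimum of the first two terms of (1). Hence every $Y\subseteq F$ satisfies
$$
c(Y)\ge m(\beta-1)|Y|+A\,\Phi(|Y|/A)-O(\delta A).\tag{9}
$$
Also $c(F)=m(\beta-1)A+O(\delta A)$.

There are three possible positions for $H$. In each case we use (7) and compute the charge of $D\cap H$ in units of $A$, up to $O(\delta)$.

(i) Suppose $j>a_i$. Then $Q_j=\emptyset$ and $|S_j|=\theta A$, with $\theta<1/2$. By (9), the charge is at least
$$
m(\beta-1)\theta+\Phi(\theta)-\theta-\lambda\theta=\Phi(\theta).
$$

(ii) Suppose $a_i/2<j\le a_i$. Then $Q_j=F$ and $|S_j|=(1-\theta+O(\delta))A$, with $\theta\le1/2+O(\delta)$. By (9), the charge is at least
$$
-m(\beta-1)\theta+\Phi(1-\theta)+\theta+\lambda\theta=\Phi(-\theta).
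$$

(iii) Suppose $j\le a_i/2$. Then $Q_j=F$ and $|S_j|=(1+\theta+O(\delta))A$, with $\theta\le v+O(\delta)$. The density of $S_j$ in $[k]^m$ exceeds $1/2$. Lemma 2 with $p=q=1$, together with Lemma 1(b), gives $c(S_j)\ge k^mh_m(|S_j|/k^m)$. The charge is at least
$$
m\bigl(\beta(1+\theta)^{1-1/m}-1-\theta\bigr)-m(\beta-1)+\theta-\lambda\theta=2\theta+\beta h_m(1+\theta)\ge\Phi(\theta).
$$

Put $t_H=-\theta$ in case (ii), and $t_H=\theta$ otherwise. We have shown that
$$
\sum_{x\in D\cap H}w(x)\ge A\Phi(t_H)-O(\delta A),\qquad|D^+\cap H|-|D^-\cap H|=At_H+O(\delta A).
$$
In all cases $|t_H|$ is bounded away from $1$. Concavity and Lemma 5 then give $\Phi(t_H)\ge\kappa'|t_H|$ for some $\kappa'=\kappa'(d)>0$.

There are $O(\delta k/\eta)=O(\eta^2k)$ heavy slices, so each shares $O(\eta^2A)$ points with the others. The overlaps and the errors above are thus $O(\eta|D\cap H|)$ for each heavy slice, and $o(|D|)$ in total.

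*Step 3: the remaining points.* Let $D_0$ be the set of points of $D$ that lie in no heavy slice, and put $D_0^\pm=D_0\cap D^\pm$. Call a line *short* if it has fewer than $\varepsilon k$ points of $D$. We set aside two small classes of points.

The first class consists of the points of $D_0$ with fewer than two short lines. Such a point lies in a non-heavy slice $H$ within which none of its lines is short. Let $X_H$ be the set of points of $D\cap H$ with that property. If $m=1$, then $X_H$ is empty. Otherwise each projection of $X_H$ has size at most $|D\cap H|/(\varepsilon k)$. Since $|D\cap H|<\varepsilon^dk^m$, the Loomis–Whitney inequality gives
$$
|X_H|^{m-1}\le\left(\frac{|D\cap H|}{\varepsilon k}\right)^m\le\varepsilon\,|D\cap H|^{m-1}.
$$
Summing over $H$ shows that this class has size $o(|D|)$.

The second class consists of the points $x\in D^+$ that have a short line meeting $Q$, in some direction $i$, and a line in another direction $l$ with more than $a_l+\sqrt\varepsilon\,k$ points of $S$. Fix $i$ and $l$. As $S$ is a down-set, the $(i,l)$-plane through such a point contains at least $a_i\sqrt\varepsilon\,k$ points of $D^+$. It contains at most $\varepsilon k^2$ such points $x$, because they satisfy $a_i<x_i<a_i+\varepsilon k$. This class therefore has size $O(\sqrt\varepsilon\,|D|)$.

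Now let $x\in D_0$ belong to neither class. If $x\in D^-$, its two short lines give
$$
w(x)\ge2+(d-2)(1-\beta)+\lambda-o(1)=\beta-o(1).
$$
If $x\in D^+$ and two of its short lines miss $Q$, then $w(x)\ge2-1-\lambda\ge\alpha$. Otherwise $x\in D^+$ has one short line that meets $Q$ and one that misses it. Each of its other lines has at most $a+o(k)$ points of $S$, so
$$
w(x)\ge-1+1+(d-2)(\beta-1)-\lambda-o(1)=\alpha-o(1).
$$

*Step 4: summation.* Charges are bounded, so Steps 2 and 3 give
$$
e(S)-e(Q)\ge A\sum_H\Phi(t_H)+\alpha|D_0^+|+\beta|D_0^-|-o(|D|),
$$
$$
|S|-|Q|=A\sum_Ht_H+|D_0^+|-|D_0^-|+o(|D|),
$$
where $H$ ranges over the heavy slices. Since $A\sum_H|t_H|+|D_0|\ge|D|$, we obtain (5). The linear bounds, subadditivity and Lipschitz property in Lemma 5 give (6). ∎

**Lemma 9.** $BW\ge\gamma_dn/2+(\Phi(da)-o(1))A$.

*Proof.* It suffices to argue along the subsequences provided by Lemma 7. Write $a_i=a\exp(u_i)$ as in Lemma 6. Since $|Q|=a^d+O(|D|+1)$, we have $U=O((|D|+1)/n)$, and so $nU^2=o(|D|+1)$. Lemma 6 and (5) yield
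$$
e(S)\ge\bigl(\tfrac12\beta-o(1)\bigr)a^d\|u\|^2+(\kappa-o(1))|D|-o(1).
$$
By Lemma 4, $e(S)=O(A)$. Hence $|D|=O(A)$, $U=O(1/k)$ and $\|u\|^2=O(1/k)$.

Put $\omega=a\|u\|^2/2$ and $t=(|S|-|Q|)/A=-aU+o(1)$. Then
$$
\sum_ia_i=a\sum_i\exp(u_i)=da-t+\omega+o(1).
$$
The left side is an integer, so $\Phi(t-\omega)=\Phi(da)+o(1)$. By Lemma 6, (6) and Lemma 5,
$$
e(S)/A\ge\beta\omega+\Phi(t)-o(1)\ge\Phi(t-\omega)-o(1)=\Phi(da)-o(1).\qquad∎
$$

### 4.3 Upper bound

**Lemma 10.** $BW\le\gamma_dn/2+\Phi(da)A+O(k^{d-2})$.

*Proof.* Let $\theta$ be the fractional part of $da$. Take a box $Q$ whose sides $a_i\in\{\lfloor a\rfloor,\lfloor a\rfloor+1\}$ sum to $\lfloor da\rfloor$. Then $|Q|=n/2-\theta A+O(k^{d-2})$, and $e(Q)=O(k^{d-2})$ by Lemma 6.

Put $F=\prod_{l\ge2}[a_l]$. We give three ways of adding $\theta A+O(k^{d-2})$ points to $Q$. All sides are rounded to integers, and all excesses are computed up to $O(k^{d-2})$. Note that (8) holds here with error $O(1)$.

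*Frame.* In the slice $x_1=a_1+1$, add $F$ minus a box with sides $(1-\theta)^{1/m}a_l$. Each new point saves $1$ in direction $1$ and contributes $-\lambda$ to the excess. These terms cancel the linear part of (8), because $m(\beta-1)-1-\lambda=0$. The minimum in (8) vanishes on full lines of $F$, and is at most $\alpha t$ on lines through the hole. The excess is therefore at most
$$
\alpha m(1-\theta)^{1-1/m}\bigl(1-(1-\theta)^{1/m}\bigr)A=\alpha h_m(1-\theta)A.
$$

*Patch.* In the same slice, add a box with sides $\theta^{1/m}a_l$. The same cancellation occurs. Using $\beta(a_l-t)$ in (8) on the lines through this box, the excess is at most $\beta h_m(\theta)A$.

*Brim.* If $\theta\le v$, enlarge the section at $x_1=1$ from $F$ to a box with sides $\min\{k,(1+\theta)^{1/m}a_l\}$. The condition on $\theta$ ensures that these sides are $(1+\theta)^{1/m}a+O(1)$. Each new point costs $1$ in direction $1$. The computation in case (iii) of Lemma 8 gives excess $(2\theta+\beta h_m(1+\theta))A$.

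By Lemma 5, the brim is not needed when $\theta>v$. So one of the available sets has excess at most $\Phi(\theta)A+O(k^{d-2})$. Adding or deleting $O(k^{d-2})$ points makes it a bisection. ∎

Lemmas 9 and 10 give the main result.

**Theorem 3.** For fixed $d\ge2$ and $k\to\infty$, with $\Phi$ as in (1),
$$
BW=\frac{d(2^{1/d}-1)}2\,k^d+\Phi\bigl(dk2^{-1/d}\bigr)\bigl(k2^{-1/d}\bigr)^{d-1}+o(k^{d-1}).
$$
If $s\ge2T\lfloor k/2\rfloor$, the bisection bandwidth is $2T$ times this value.

Since $d2^{-1/d}$ is irrational, its multiples are equidistributed modulo $1$.

**Corollary 1.** For fixed $d\ge2$, the limit points of $(BW-\gamma_dn/2)/A$ as $k\to\infty$ form the whole interval $[0,\max\Phi]$. In particular, the coefficient of $k^{d-1}$ does not converge.

For $d=3$, evaluating (1) numerically shows that the brim is best up to $\theta\approx0.50$, the frame from there to $\theta\approx0.68$, and the patch beyond that.

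## 5 Conclusions

We have determined the bisection bandwidth of BCube for all switch and link capacities, up to a factor $1+O(1/k)$. To this accuracy, switch capacity beyond $\gamma_dkT$ brings no gain, and the network reaches only the fraction $\gamma_d$ of full bisection bandwidth. The value is exact in the ranges of Theorem 2. For non-blocking switches and fixed $d$, it is known up to $o(Tk^{d-1})$.

We have not found an exact formula for Model A valid for all $k$ and $d$, and our bounds leave a gap when $k\ge4$ is fixed and $d\to\infty$. The second term also remains open for the intermediate switch capacities not covered by Theorem 2. Finally, it would be interesting to know whether nested cubes give the asymptotically cheapest partition of BCube into three or more equal parts.
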